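# Classical observations whose symmetric explanations are all post-quantum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observations that are invariant under exchange of the observers need not come from identical sources and identical measurements. We ask how this failure depends on the physics of the sources, for binary outcomes in the triangle network. We prove that three identical quantum devices with output bias $E_1$ must all agree with probability at least $E_1^2$, in any dimension. Equality can be reached, even as a limit, exactly when $|E_1|$ is zero or the inverse of an integer. Hence no finite set of polynomial inequalities describes the symmetric quantum correlations. Our bound excludes every biased distribution in which the three outputs never all agree, whereas theory-independent tests had excluded biases of at least $0.1580$. We also show, with an explicit five-dimensional model, that those tests can never exclude a bias of $1/9$ or less. Thus some classically generated observations have a symmetric explanation, but only a post-quantum one.

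## I. Introduction

Whether some data can be explained by a causal structure depends on the systems that carry the causal influences. Classical, quantum and more general no-signaling sources give different sets of correlations, both in Bell scenarios and in networks [1]. It is natural to ask whether the same holds when the explanation must also share the symmetries of the data.

William *et al.* [2] showed that a symmetric explanation may not exist at all. Their example is a binary distribution in the triangle network, taken from Ref. [3]. It is invariant under permutations of the parties and has a classical model, but no theory respecting relativistic causality produces it from identical sources and measurements. The proof uses inflation [4]: copies of the devices are wired into polygons, and a linear program shows that the polygons admit no consistent statistics. The method is by design blind to the nature of the sources. It does not tell where symmetric *quantum* explanations stop, or whether larger polygons would eventually find that boundary.

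The two extreme cases have been studied before. A chain of identical classical devices produces what probabilists call a two-block factor, and de Valk determined the range of its nearest-neighbor correlation [5]. Identical no-signaling devices produce one-dependent processes [6, 7], which Bancal and Gisin also studied on loops [8]. Classical bounds cannot simply be assumed for quantum devices, since the binary triangle network supports quantum nonlocality [9].

In this work we prove a sharp inequality for symmetric quantum realizations and find all the points at which it is tight. The proof uses a feature of quantum theory that polygon inflations do not see: every measurement has a mirror image, and its correlation with the original is a squared norm. We then give a model that violates the inequality and is consistent on every polygon.

## II. Quantum versus post-quantum realizations

Place the parties $A$, $B$ and $C$ in cyclic order. Each holds a first and a second system, and each source connects the second system of one party to the first system of the next. As in Ref. [2], a realization is *symmetric* if all sources distribute the same state and all parties perform the same measurement. For outcomes $a,b,c\in\{-1,1\}$ the distribution then has the form

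$$p(a,b,c)=\tfrac18\left[1+(a+b+c)E_1+(ab+bc+ca)E_2+abc\,E_3\right].\tag{1}$$

The three outputs agree with probability $(1+3E_2)/4$. The distributions for which they never all agree form the line

$$p_\varepsilon:\qquad E_1=\varepsilon,\quad E_2=-1/3,\quad E_3=-3\varepsilon .\tag{2}$$

An asymmetric classical model is known for $\varepsilon=E_1^c\approx0.1753$ (Ref. [3], reproduced in Appendix A of Ref. [2]). It yields one for every $|\varepsilon|\le E_1^c$ (see Appendix C). Using polygons with up to 18 vertices, Ref. [2] excludes symmetric realizations for $\varepsilon\ge0.1580$.

Let $\mathcal Q$ be the closure of the set of distributions with a finite-dimensional symmetric quantum realization. By truncation, $\mathcal Q$ contains the symmetric realizations on separable Hilbert spaces. By discretization, it contains all the symmetric classical ones.

For post-quantum realizations we require, following Ref. [8], valid statistics on all lines and loops. A *symmetric box* is a pair of real square matrices $M_+,M_-$ such that $J=M_++M_-$ has rank one and trace one, and

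$$p_n(a_1,\dots,a_n)=\operatorname{tr}\left(M_{a_1}\cdots M_{a_n}\right)\ge0\tag{3}$$

for all $n\ge1$ and all outcomes. This is a realization in the sense of Eq. (2) of Ref. [2]. The state is the identity tensor, the effects are $M_\pm$ read as bilinear forms, and $J$ is the product of two local unit effects.

Each $p_n$ is normalized and cyclically invariant. Summing over an outcome inserts $J$ in the trace. Therefore separated arcs of a polygon are independent, and the distribution of an arc does not depend on $n$. It follows that $p_3$ passes every level of the hierarchy of Ref. [2].

We prove three statements.

**(i)** Every distribution in $\mathcal Q$ satisfies

$$1+3E_2\ \ge\ 4E_1^2 .\tag{4}$$

**(ii)** There is a distribution in $\mathcal Q$ with bias $E_1$ that saturates Eq. (4) if and only if $E_1=0$ or $|E_1|=1/k$ for a positive integer $k$.

**(iii)** For every $|\varepsilon|\le1/9$, the distribution $p_\varepsilon$ is produced by a symmetric box.

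For classical sources, (i) and (ii) follow from de Valk's result [5], and Eq. (4) is an analog of Goodman's bound on triangle densities [10]. What is new in them is the quantum case.

## III. Proof via mirrored measurements

It suffices to prove (i) in finite dimension. We may take the state to be pure, by giving a purifying system to one of its two recipients, who ignores it. After restricting to the supports of the reduced states and choosing Schmidt bases,

$$|\psi\rangle=\sum_i d_i|i\rangle|i\rangle,\qquad D=\operatorname{diag}(d_i)>0,\qquad \rho=D^2 .$$

The measurement is described by a Hermitian operator $O$ on the two systems of a party, with $-\mathbb 1\le O\le\mathbb 1$. For Hermitian $X$ and $Y$ define

$$\langle X,Y\rangle=\langle\psi|X^T\otimes Y|\psi\rangle=\operatorname{tr}(DXDY).\tag{5}$$

This is a real inner product, with norm $\|X\|=\|D^{1/2}XD^{1/2}\|_2$ and $\|\mathbb 1\|=1$. Norms with a subscript are Schatten norms.

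One- and two-body correlators depend on $O$ only through

$$L=\operatorname{tr}_2\left[O(\mathbb 1\otimes\rho)\right],\qquad R=\left(\operatorname{tr}_1\left[O(\rho\otimes\mathbb 1)\right]\right)^T .$$

Indeed,

$$E_1=\langle L,\mathbb 1\rangle=\langle R,\mathbb 1\rangle,\qquad E_2=\langle R,L\rangle.\tag{6}$$

Now let $F$ swap the two systems of a party, and define the *mirror image* $\tilde O=FO^TF$. It has the same spectrum as $O$, so it is a valid measurement. Replacing $O$ by $\tilde O$ exchanges $L$ and $R$. Thus two neighbors who measure $O$ and $\tilde O$ have correlator $\|R\|^2$ or $\|L\|^2$, depending on their order. This is a form of reflection positivity [11].

Consider a second triangle with the same sources, in which $A$ and $B$ measure $O$ and $C$ measures $-\tilde O$. Define

$$Z=\mathbb 1+O_AO_B-O_B\tilde O_C-\tilde O_CO_A .$$

The three observables commute, and $1+xy+yz+zx$ lies in $[0,4]$ on the cube $[-1,1]^3$. Hence $0\le Z\le4\cdot\mathbb 1$. The expectation of $Z$ is four times the probability that the three outputs agree in the second triangle, and it equals

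$$z=1+E_2-\|R\|^2-\|L\|^2\ \ge0.\tag{7}$$

Set $U=L+R-2E_1\mathbb 1$. By Eq. (6), $\|U\|^2=\|L\|^2+\|R\|^2+2E_2-4E_1^2$. Adding this to Eq. (7) gives

$$\Delta:=1+3E_2-4E_1^2=z+\|U\|^2\ \ge 0,\tag{8}$$

which proves (i).

On the line (2), Eq. (4) reads $0\ge4\varepsilon^2$. So no $p_\varepsilon$ with $\varepsilon\ne0$ has a symmetric quantum realization, or can be approximated by such realizations.

## IV. Saturation of the inequality

Let each source send the same uniformly random $x\in\{1,\dots,k\}$ to both its parties. A party receiving $(x,y)$ outputs $+1$ if $x<y$ and $-1$ otherwise. Then $E_1=-1/k$. The outputs all agree only when the three sources coincide, which has probability $1/k^2$, so Eq. (4) is saturated. Flipping the outputs gives $E_1=1/k$, and the limit $k\to\infty$ gives $p_0$. This is the "if" part of (ii).

The converse has two steps. First, a quantum realization that nearly saturates Eq. (4) can be replaced by a classical one. Saturation forces $z=0$, so $Z$ annihilates the global state, and this makes $L$ commute with $\rho$ when $E_1\neq0$. In Appendix A we prove the robust version

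$$\|[L,D]\|_2^2\le 5\Delta/E_1^2.\tag{9}$$

From it we construct a finite symmetric classical model with the same $E_1$ and with

$$E_2'\le E_2+\frac{5\Delta}{2E_1^2}+2\sqrt\Delta .\tag{10}$$

Neither bound depends on the dimension.

Second, consider a finite symmetric classical model whose slack in Eq. (4) is $\Delta'$. Let $q_n$ be the probability that $n-1$ consecutive parties in a chain all output $+1$, with $q_1=1$. In Appendix B we prove that

$$\left|(n+1)q_{n+1}-(1+nE_1)\,q_n\right|\le n\left(\sqrt{\Delta'}+\Delta'\right).\tag{11}$$

Suppose that a point of $\mathcal Q$ saturates Eq. (4) with nonzero bias. Flipping the outputs if needed, write the bias as $-\eta$ with $\eta>0$. There are finite-dimensional realizations with $E_1\to-\eta$ and $\Delta\to0$. By Eq. (10), the associated classical models have $\Delta'\to0$. By Eq. (11) and induction on $n$,

$$q_{n+1}\longrightarrow\frac{1}{(n+1)!}\prod_{j=1}^{n}(1-j\eta).$$

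If $1/\eta$ is not an integer, this limit is negative for $n=\lceil1/\eta\rceil$. That is impossible for a probability, which completes the proof of (ii).

This limits what polynomial certificates can achieve. Suppose that $\mathcal Q$ were semialgebraic, that is, described by a finite Boolean combination of polynomial inequalities. By the Tarski–Seidenberg theorem, the biases at which Eq. (4) is saturated would form a finite union of points and intervals. By (ii), they form a countably infinite set. So $\mathcal Q$ is not semialgebraic, and neither is any subset of it that contains the finite symmetric classical models.

By contrast, the classical set without the symmetry requirement is semialgebraic [12]. An infinite discrete slice is also the obstruction used in Ref. [13] for quantum Bell correlations. Here it appears with three bits and no inputs.

## V. Limits of the inflation hierarchy

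We now show that Eq. (4) does not follow from no-signaling and independence. The construction follows the algebraic approach of Aaronson, Gilat, Keane and de Valk [7], in which long runs of one outcome are forbidden. Take

$$S=\begin{pmatrix}0&1&0&0&0\\0&0&1&0&0\\0&0&0&1&0\\0&0&0&0&1\\0&0&0&0&0\end{pmatrix},\qquad 
K=\begin{pmatrix}6&-1&0&0&0\\16&0&-1&0&0\\24&0&0&-1&0\\20&0&0&0&-1\\8&0&0&0&0\end{pmatrix},\tag{12}$$

and set $M_-=S/6$ and $M_+=K/6$. Their sum $J$ has a single nonzero column and trace one. The characteristic polynomial of $K$ is

$$t^5-6t^4+16t^3-24t^2+20t-8=(t-2)(t^2-2t+2)^2 .\tag{13}$$

We check Eq. (3), starting with the outcome in which everybody outputs $+1$. By Eq. (13),

$$\operatorname{tr}K^n=2^n+4\cdot2^{n/2}\cos(n\pi/4).$$

This equals $6$, $4$ and $0$ for $n=1,2,3$. It is non-negative for $n\ge4$ because then $2^{n/2}\ge4$.

Every other product in Eq. (3) can be rotated to a positive multiple of $SK^{n_1}\cdots SK^{n_m}$, with $n_i\ge0$. Its trace can be computed on the range of $S$, which has the basis

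$$v_1=(1,0,0,0,0),\quad v_2=(1,1,0,0,0),\quad v_3=(2,3,2,0,0),\quad v_4=(5,14,17,10,0).$$

Let $G_n$ be the $4\times4$ matrix of $SK^n$, restricted to this range, in this basis. The matrices $G_0,\dots,G_{11}$ are listed in Appendix D and have non-negative entries. The polynomial (13) divides $(t^4-16)(t^4+4)^2=t^{12}-8t^8-112t^4-256$, so

$$G_{n+12}=8G_{n+8}+112G_{n+4}+256G_n .$$

Hence every $G_n$ has non-negative entries, and $\operatorname{tr}(G_{n_1}\cdots G_{n_m})\ge0$. The matrices (12) therefore define a symmetric box.

In the triangle the outputs never all agree, because $\operatorname{tr}S^3=\operatorname{tr}K^3=0$. Each party outputs $-1$ with probability $\operatorname{tr}(M_-J)=16/36$. So the box produces $p_{1/9}$. Appendix C extends it to all $|\varepsilon|\le1/9$, which proves (iii).

## VI. Discussion

For $0<|\varepsilon|\le1/9$, the distribution $p_\varepsilon$ has a classical explanation and it has a symmetric explanation, but no explanation is both symmetric and quantum. Along the line (2), the largest bias allowed by symmetric classical or quantum devices is exactly zero. The threshold to which the hierarchy of Ref. [2] converges lies between $1/9$ and $0.1580$. Larger polygons alone will therefore never reach the quantum boundary.

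Reference [2] proposed mirror symmetries of states and measurements as further assumptions that one could test. Our argument assumes neither. Quantum theory guarantees that the mirrored device exists, and it may be placed in an inflation whether or not the original device is mirror symmetric. The argument also applies to any number of outcomes, after mapping the outputs to $[-1,1]$.

Two questions remain open. We have not determined the exact no-signaling threshold. Also, between consecutive values $|E_1|=1/k$ we have shown that the quantum minimum of $E_2$ lies strictly above the parabola (4), but not that it equals the classical minimum of Ref. [5]. A gap there would be a quantum advantage visible in the one- and two-body correlators alone.

## Appendix A: From quantum to classical realizations

We prove Eqs. (9) and (10), assuming $E_1\neq0$. For Hermitian $X$ define the Hermitian operator

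$$T(X)=\operatorname{tr}_2\left[O\left(\mathbb 1\otimes(DXD)^T\right)\right].$$

The map $T$ is linear and $T(\mathbb 1)=L$. Using $\|O\|_\infty\le1$, Hölder's inequality and $\|D^{1/2}\|_4=1$,

$$\|T(X)\|_\infty\le\|DXD\|_1\le\|X\|.\tag{A1}$$

**The commutator.** Let $|\Psi\rangle=|\psi\rangle^{\otimes3}$. Since $Z^2\le4Z$, the vector $Z|\Psi\rangle$ has norm at most $2\sqrt z$. Contract it with $\langle\psi|$ on the source between $A$ and $B$ and on the source between $B$ and $C$. The result is a vector on the source between $C$ and $A$, again of norm at most $2\sqrt z$. The terms of $Z$ contribute as follows.

- The identity gives $|\psi\rangle$.
- In $O_AO_B$, party $B$ reduces to $L$ on its first system. This leaves $(DLD)^T$ on the second system of $A$, and gives $(\mathbb 1\otimes T(L))|\psi\rangle$.
- In $O_B\tilde O_C$, party $B$ reduces to $R^T$ on its second system. This leaves $DRD$ on the first system of $C$. Since $\operatorname{tr}_1[\tilde O(DRD\otimes\mathbb 1)]=T(R)^T$, it gives $(T(R)^T\otimes\mathbb 1)|\psi\rangle$.
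- The term $\tilde O_CO_A$ gives $(L^T\otimes L)|\psi\rangle$.

The correspondence $(X^T\otimes Y)|\psi\rangle\mapsto YDX$ is a linear isometry onto matrices with the norm $\|\cdot\|_2$. Hence

$$N=D+T(L)D-DT(R)-LDL$$

satisfies $\|N\|_2\le2\sqrt z$. Subtracting the adjoint,

$$N-N^\dagger=[T(L+R),D]=2E_1[L,D]+[T(U),D].$$

By Eq. (A1) and $\|D\|_2=1$, the last term has $2$-norm at most $2\|U\|$. Therefore

$$2|E_1|\,\|[L,D]\|_2\le4\sqrt z+2\|U\|\le\sqrt{20\Delta},$$

where the last step uses Cauchy–Schwarz and Eq. (8). This is Eq. (9).

**The classical model.** Let $L=\sum_x\lambda_xP_x$ be the spectral decomposition. Each source sends $x$ to both its parties with probability $\pi_x=\operatorname{tr}(\rho P_x)>0$. A party receiving $(x,y)$ outputs $\pm1$ with mean

$$W(x,y)=\frac{\operatorname{tr}\left[O\left(DP_xD\otimes(DP_yD)^T\right)\right]}{\pi_x\pi_y}\in[-1,1].$$

The row and column averages of $W$ are

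$$\ell(x)=\sum_y\pi_yW(x,y)=\frac{\langle L,P_x\rangle}{\pi_x},\qquad r(y)=\sum_x\pi_xW(x,y)=\frac{\langle R,P_y\rangle}{\pi_y}.$$

The bias of this model is $\sum_x\pi_x\ell(x)=E_1$, and its two-body correlator is $E_2'=\sum_x\pi_xr(x)\ell(x)$. Write $r=2E_1-\ell+u$, with $u(x)=\langle U,P_x\rangle/\pi_x$. Then

$$E_2'-E_2=\Big(\|L\|^2-\sum_x\pi_x\ell(x)^2\Big)+\Big(\sum_x\pi_x\ell(x)u(x)-\langle L,U\rangle\Big).$$

For the first bracket, the inequality $\ell(x)^2\ge2\lambda_x\ell(x)-\lambda_x^2$ gives

$$\sum_x\pi_x\ell(x)^2\ge2\|L\|^2-\operatorname{tr}(\rho L^2)=\|L\|^2-\tfrac12\|[L,D]\|_2^2 .$$

In the second bracket, each term has absolute value at most $\|DUD\|_1\le\|U\|\le\sqrt\Delta$, because $|\ell(x)|\le1$ and $\|L\|_\infty\le1$. Together with Eq. (9), this proves Eq. (10).

## Appendix B: The recursion for runs

We prove Eq. (11), which is a robust, directed version of the equality case in the Moon–Moser recursion for cliques [14].

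Take a finite classical model $(\pi,W)$ with averages $\ell$ and $r$, and let $u=\ell+r-2E_1$. Below, $\mathbb E$ averages over independent variables distributed as $\pi$. Put

$$f(x,y)=\tfrac12\left[1+W(x,y)\right],\qquad d^+=\tfrac12(1+\ell),\qquad d^-=\tfrac12(1+r),$$

so that $d^++d^-=1+E_1+u/2$. Define

$$v(x,x')=\mathbb E_y\Big[f(x,y)f(y,x')\big(1-f(x,x')\big)+\big(1-f(x,y)\big)\big(1-f(y,x')\big)f(x,x')\Big]\ge0 .$$

The model is a quantum realization with diagonal $O$, and $\mathbb E v$ is the probability that the three outputs agree in the second triangle of Sec. III. Thus Eq. (8) reads

$$\Delta'=4\,\mathbb Ev+\mathbb Eu^2.\tag{B1}$$

Expanding the definition of $v$ gives the identity

$$\mathbb E_y\left[f(x,y)f(y,x')\right]=f(x,x')\left[d^+(x)+d^-(x')-1\right]+v(x,x').\tag{B2}$$

Let $C_n=\prod_{i=1}^{n-1}f(x_i,x_{i+1})$, so that $q_n=\mathbb EC_n$ and $0\le C_n\le1$. We compute $q_{n+1}$ in $n+1$ ways, by inserting one more variable into the sequence $x_1,\dots,x_n$.

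Insertion at the two ends gives $\mathbb E[C_nd^-(x_1)]$ and $\mathbb E[C_nd^+(x_n)]$. By Eq. (B2), insertion between $x_i$ and $x_{i+1}$ gives

$$\mathbb E\left[C_n\left(d^+(x_i)+d^-(x_{i+1})-1\right)\right]$$

plus a term between $0$ and $\mathbb Ev$. Summing all $n+1$ expressions,

$$(n+1)q_{n+1}=(1+nE_1)q_n+\tfrac12\sum_{i=1}^n\mathbb E\left[C_nu(x_i)\right]+\theta,\qquad0\le\theta\le(n-1)\,\mathbb Ev .$$

By Eq. (B1), $\mathbb E|u|\le\sqrt{\Delta'}$ and $\mathbb Ev\le\Delta'/4$. Equation (11) follows.

## Appendix C: Reducing the bias

Take a realization of $p_\varepsilon$, symmetric or not. Take also a second copy with all outputs flipped, which realizes $p_{-\varepsilon}$. Each source chooses the flag $1$ with probability $w$ and the flag $2$ otherwise. It sends the flag to both its parties, along with the state from the corresponding copy. A party with equal flags performs the measurement from that copy. A party with flags $(1,2)$ outputs $+1$, and one with flags $(2,1)$ outputs $-1$.

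If the three flags coincide, the outputs follow $p_{\pm\varepsilon}$. Otherwise two parties produce opposite outputs, and the third has bias $\pm\varepsilon$ according to its flags. So the outputs never all agree. The distribution is cyclically invariant, which for three bits implies the form (1). Its bias is $w^2\varepsilon-(1-w)^2\varepsilon$. It is therefore $p_{(2w-1)\varepsilon}$, and it is classical if the original realization is.

For a symmetric box, the same construction reads

$$M_+'=\begin{pmatrix}wM_+&(1-w)J\\0&(1-w)M_-\end{pmatrix},\qquad M_-'=\begin{pmatrix}wM_-&0\\wJ&(1-w)M_+\end{pmatrix}.$$

The sum of these matrices has rank one and trace one. The trace of any product of them is a non-negative combination of traces of products of $M_\pm$. So they again form a symmetric box.

## Appendix D: The matrices $G_n$

The coordinates of a vector $(y_1,y_2,y_3,y_4,0)$ in the basis $v_1,\dots,v_4$ are

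$$\tfrac1{20}\left(20y_1-20y_2+10y_3+y_4,\ \ 20y_2-30y_3+23y_4,\ \ 10y_3-17y_4,\ \ 2y_4\right).$$

The table lists the coordinates of $5SK^nv_j$, which form the $j$th column of $5G_n$. From $n=5$ on, they can also be checked with the recurrence

$$G_{n+5}=6G_{n+4}-16G_{n+3}+24G_{n+2}-20G_{n+1}+8G_n .$$

| $n$ | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|
| 0 | 0, 0, 0, 0 | 5, 0, 0, 0 | 5, 10, 0, 0 | 10, 10, 25, 0 |
| 1 | 12, 16, 16, 4 | 12, 16, 16, 4 | 14, 32, 32, 8 | 25, 30, 80, 20 |
| 2 | 32, 56, 76, 24 | 20, 40, 60, 20 | 28, 64, 104, 36 | 42, 56, 156, 64 |
| 3 | 60, 120, 200, 80 | 28, 64, 124, 56 | 48, 104, 204, 96 | 56, 88, 208, 132 |
| 4 | 96, 208, 368, 192 | 36, 88, 168, 112 | 76, 168, 288, 192 | 64, 152, 172, 208 |
| 5 | 144, 352, 512, 368 | 48, 144, 144, 176 | 120, 320, 320, 320 | 76, 328, 48, 272 |
| 6 | 224, 672, 592, 608 | 80, 320, 80, 240 | 208, 704, 384, 496 | 136, 768, 48, 352 |
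| 7 | 400, 1440, 800, 960 | 176, 768, 208, 352 | 416, 1568, 848, 832 | 352, 1696, 736, 624 |
| 8 | 832, 3136, 1856, 1664 | 432, 1696, 1056, 704 | 912, 3296, 2496, 1664 | 928, 3424, 3024, 1536 |
| 9 | 1856, 6528, 5248, 3392 | 1024, 3392, 3392, 1728 | 2016, 6528, 6528, 3712 | 2192, 6496, 7936, 3904 |
| 10 | 4096, 12928, 13248, 7552 | 2240, 6400, 8000, 4160 | 4288, 12544, 14464, 8256 | 4640, 12160, 16320, 8960 |
| 11 | 8640, 24960, 28800, 16640 | 4544, 12032, 15552, 9088 | 8704, 24192, 28352, 17408 | 9088, 23424, 29184, 18496 |
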